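# All or Nothing: The Price of Calibrating to Retain Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Heinzler, Malihi and Sanyal showed that unlearning noise can be calibrated to the *retain sensitivity* of the remaining data instead of the global sensitivity. For empirical risk minimisation, this divides the noise by $\lambda_R/\lambda$, the ratio of the retained curvature to the regulariser. They asked whether the calibration can be done without the cost of retraining.

We answer this question for gradient-based unlearning of ridge regression. We determine the least noise attainable with $k$ gradient evaluations, including the exact base of its exponential decay. Below a critical budget, no certified algorithm substantially beats both global-sensitivity noise and retraining from scratch, even on well-conditioned data. Just above that budget, a new algorithm recovers the whole gain without estimating the curvature. The optimal noise therefore drops by a factor of about $\lambda_R/\lambda$ within a short window. The lower bound covers adaptive randomised algorithms with arbitrary output distributions, and holds in dimension $O(k^2)$.

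## 1 Introduction

When records $U$ are withdrawn from a training set $S$, certified unlearning must produce a model that is statistically indistinguishable from one obtained from $R=S\setminus U$ alone [1, 2]. Retraining always achieves this, so other methods are of interest only when they cost less. Most of them approximate the retrained model and hide the remaining error with noise.

Heinzler, Malihi and Sanyal [3] observed that this noise may depend on $R$. For $L$-Lipschitz losses, $n$ retained records and $m$ deletions, they replace the global bound $mL/(n\lambda)$ by $mL/(n\lambda_R)$. Here $\lambda$ is the regulariser and $\lambda_R$ is the strong convexity of the retained objective. The new bound can be orders of magnitude smaller, and it can be finite at $\lambda=0$. Their analysis does not charge for computing $\lambda_R$, and they leave that cost open [3, Sections 3 and 5].

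Showing that $\lambda_R$ is hard to compute would not settle the matter, because an algorithm might benefit from curvature without learning it. We study the following question:

> *How much of the gain from retain sensitivity survives when every gradient evaluation is counted?*

Suppose the certificate must hold on all datasets, while cost and accuracy are judged only when the retained Hessian has spectrum in $[\mu,\beta]$. Let $D$ bound the norm of the model, and put
$$\kappa=\frac\beta\mu,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Delta_{\rm RS}=\frac{mL}{n\mu},\qquad \Delta_{\rm GS}=\frac{mL}{n\lambda}.$$
If calibration is free, the optimal noise after $k$ gradient evaluations is $\rho^k\Delta_{\rm RS}$. Otherwise it is as follows.

| Budget | Optimal noise | Attained by |
|---|---|---|
| $\rho^k\gg\max\{\lambda/\mu,\delta\}$ | $\rho^k\min\{\Delta_{\rm GS},D\}$ | global-sensitivity noise, or retraining |
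| $\lambda/\mu\ll\rho^k\ll\delta$ | $\rho^k\min\{\Delta_{\rm RS}/\delta,D\}$ | Algorithm 1, or retraining |
| $\rho^k\ll\lambda/\mu$ | $\rho^k\Delta_{\rm RS}$ | Algorithm 1 |

These statements suppress factors polynomial in $k$, $\kappa$, $1/\rho$ and $\log(1/\delta)/\varepsilon$. The boundaries between the rows also suppress a factor $\sqrt d$, where $d$ is the dimension.

**Contributions.**

- In Section 2, we define the optimal noise for a gradient budget and state matching bounds on it.
- In Section 3, we give the lower bound. It rests on an exact comparison between two Wishart laws, which hides a flat direction from any $k$ adaptive queries with probability of order $\rho^k$.
- In Section 4, we give the matching algorithms. For general smooth convex losses, we also bound the cost of reaching the noise level $\Delta_{\rm RS}$.

### 1.1 Related work

The closest complexity results are those of Van Waerebeke et al. [4], who compare the minimax costs of unlearning and retraining with stochastic gradients. Their strong convexity parameter is known, so calibration has no cost in their model. Doikov and Koloskova [5] give upper bounds for second-order unlearning with anisotropic noise. Regehr, Kamath and Lowy [6] study statistical rates with unlimited computation. Like their lower bound, ours ends by comparing many requests with one reference distribution. Cherapanamjeri et al. [7] bound memory rather than computation.

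Algorithm 1 builds on three known ideas: adding noise before fine-tuning [4], perturbing the objective and monitoring the gradient residual [1], and propose-test-release [8].

Matrix–vector lower bounds for eigenvectors and spectral sums [9, 10, 11] grow like $\log d$ at fixed conditioning and constant error probability. We need exponentially small error probabilities in polynomial dimension. Our induction on Schur complements of Wishart matrices follows Braverman et al. [12], and we add a pointwise domination between two different laws. Part (i) of Theorem 2.3 is a lower bound for linear systems of a known type [11, 13]. We include it for comparison and claim no novelty for it.

## 2 The Price of Calibration

### 2.1 Preliminaries and Background

We use the ridge loss $f(w,z)=\frac12(\langle x,w\rangle-y)^2+\frac\lambda2\|w\|^2$ on $\mathbb R^d$, with $z=(x,y)$ and $\lambda\ge0$. Datasets are multisets. Write $F_R$ for the average loss on $R$, $H_R$ for its Hessian, and $w_R$ for its minimiser. Throughout, $|R|=n\ge d$, $|U|\le m$ and $S=R\cup U$.

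A pair $(R,U)$ is *admissible* if $H_R\succ0$, both $w_R$ and $w_S$ have norm at most $D$, and $\|\nabla f(w_S,z)\|\le L$ for all $z\in U$. Optimality of $w_S$ gives
$$g:=\nabla F_R(w_S)=-\frac1n\sum_{z\in U}\nabla f(w_S,z),\qquad \|g\|\le G:=\frac{mL}n,\qquad w_S-w_R=H_R^{-1}g.$$

Fix $0<\mu<\beta$ with $\mu\ge2\lambda$. We call $R$ *well conditioned* if $\mu I\preceq H_R\preceq\beta I$. The shift $\|w_S-w_R\|$ is always at most $\Delta_{\rm GS}=G/\lambda\in(0,\infty]$. For well-conditioned $R$ it is at most $\Delta_{\rm RS}=G/\mu$. These are the two bounds compared in [3].

**Definition 2.1 (Certified unlearner).** An *unlearner* receives $w_S$, $U$ and all the parameters above. It makes adaptive *calls* to the oracle $w\mapsto\nabla F_R(w)$, performs arbitrary randomised computation, and outputs $\hat w$ with law $P_{R,U}$. Following [2], it is *certified* on $(R,U)$ if
$$P_{R,U}(E)\le e^\varepsilon P_{R,\emptyset}(E)+\delta$$
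for all events $E$, and likewise with the two laws exchanged.

One call also yields a Hessian–vector product or a gradient of $F_S$. The model therefore includes Descent-to-Delete [14], Hessian-free Newton updates and Lanczos estimates of $\lambda_R$. It includes such computations before the request arrives, provided their calls are counted.

**Fact 1 (Gaussian mechanism [15]).** Let $\varepsilon,\delta\in(0,1)$. The laws $\mathcal N(a,\Sigma)$ and $\mathcal N(a',\Sigma)$ are $(\varepsilon,\delta)$-indistinguishable if $\|\Sigma^{-1/2}(a-a')\|\le\varepsilon/\sqrt{2\ln(1.25/\delta)}$.

### 2.2 Optimal Noise for a Gradient Budget

**Definition 2.2 (Optimal noise).** An unlearner *attains noise $\sigma$ with $k$ calls* if the following hold on every admissible pair with well-conditioned $R$:

- it makes at most $k$ calls with probability at least $0.9$;
- $\mathbb E\langle v,\hat w-w_R\rangle^2\le\sigma^2$ for every unit vector $v$.

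Let $\sigma^*(k)$ be the infimum of such $\sigma$ over unlearners certified on all admissible pairs. Let $\sigma^\circ(k)$ be the infimum when the certificate is required only for well-conditioned $R$.

Thus $\sigma^\circ$ treats the curvature bound as a free promise, and $\sigma^*/\sigma^\circ$ is the price of calibration. On data that are not well conditioned, an unlearner may be arbitrarily slow and inaccurate.

**Theorem 2.3 (Necessity).** Let $K=k+1$, $d\ge100K^2$, $D\ge800K^2\Delta_{\rm RS}$, $\varepsilon\le1$ and $\delta\in[0,1)$.

(i) We have $\sigma^*(k)\ge\sigma^\circ(k)\ge\rho^K\Delta_{\rm RS}/(800\kappa K^2)$.

(ii) For an absolute constant $C$, the value $\sigma=\sigma^*(k)$ satisfies
$$\rho^K\le C\kappa K^4\left[\frac\lambda\mu+\frac\sigma{\Delta_{\rm GS}}+\frac\sigma D+\delta\min\Big\{1,\frac\sigma{\Delta_{\rm RS}}\Big\}\right].\tag{1}$$

**Theorem 2.4 (Sufficiency).** Let $k\ge1$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$. Put $c=2\ln(1.25/\delta)/\varepsilon$ and $\tau=2\rho^{k-1}$. Then $\sigma^\circ(k)\le2c\tau\Delta_{\rm RS}$, and:

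(a) $\sigma^*(k)\le\tau\min\{2c\Delta_{\rm GS},D\}$;

(b) $\sigma^*(k)\le48ck\tau\Delta_{\rm RS}/\delta$, if $\tau\le\delta/(8\sqrt d)$;

(c) $\sigma^*(k)\le16ck\tau\Delta_{\rm RS}$, if $\tau\le\lambda/(8c\beta\sqrt d)$.

Together, the two theorems give the exact exponents.

**Corollary 2.5 (Three regimes).** Fix $\kappa>1$, $\varepsilon\in(0,1)$, $a\in(0,\infty]$ and $b\in(0,\infty)$. Let $k\to\infty$ with $\lambda/\mu=\rho^{ak}$, $\delta=\rho^{bk}$, $100(k+1)^2\le d\le e^{o(k)}$ and $D\ge800(k+1)^2\Delta_{\rm RS}$. Then $\sigma^\circ(k)=\rho^{k+o(k)}\Delta_{\rm RS}$, whereas
$$\sigma^*(k)=\rho^{k+o(k)}\times\begin{cases}\min\{\Delta_{\rm GS},D\}&\text{if }a>1\text{ and }b>1,\\ \min\{\Delta_{\rm RS}/\delta,D\}&\text{if }a>1>b,\\ \Delta_{\rm RS}&\text{if }a<1.\end{cases}$$

*Proof.* Since $c=O(k)$, the upper bounds follow from Theorem 2.4. Theorem 2.3(i) gives the lower bounds for $\sigma^\circ$ and for $a<1$.

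If $a>1$, the term $\lambda/\mu$ contributes $o(\rho^K)$ to the right side of (1). If also $b>1$, so does the last term, and hence $\sigma/\Delta_{\rm GS}+\sigma/D\ge\rho^{k+o(k)}$. If instead $b<1$, bound the last term by $\delta\sigma/\Delta_{\rm RS}$ and use $1/\Delta_{\rm GS}\le\delta/\Delta_{\rm RS}$. ∎

The exponent is discontinuous at $a=1$, as the next example shows in finite terms.

**Example 2.6 (All or nothing).** Fix $\kappa$ and $\varepsilon$, let $\Gamma=\mu/\lambda$ be large, and put $k_0=\log_{1/\rho}\Gamma$. Take $\delta=1/\Gamma$, $D\ge\Delta_{\rm GS}$ and $d=\lceil400k_0^2\rceil$. There is a width $W=O(\log k_0)$ with the following property, up to factors polynomial in $k_0$. The price $\sigma^*/\sigma^\circ$ equals $\Gamma$ for $1\le k\le k_0-W$, and equals $1$ for $k_0+W\le k\le 2k_0-1$. So $O(\log\log\Gamma)$ additional calls reduce the optimal noise by the factor $\Gamma^{1-o(1)}$.

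## 3 Lower Bound

### 3.1 Hiding a Flat Direction

Let $\mathsf W(d,N)$ be the law of $XX^\top$ for a standard Gaussian $d\times N$ matrix $X$. Let $\mathsf F(d,N)$ be the law of $\Pi_uXX^\top\Pi_u$, where now $X$ is $d\times(N+1)$, $u$ is an independent uniform unit vector, and $\Pi_u=I-uu^\top$. The second law has a flat direction and one extra sample. Write $\bar\chi_p$ for the mean of the $\chi_p$ distribution.

A *$k$-query test* is a randomised algorithm that makes at most $k$ adaptive products with a matrix and then accepts or rejects.

**Lemma 3.1 (Domination).** If $N\ge d\ge k+2$, every $k$-query test satisfies
$$\Pr_{\mathsf F(d,N)}[\text{accept}]\ \ge\ \Big(\prod_{j=0}^{k-1}\frac{\bar\chi_{d-1-j}}{\bar\chi_{N-j}}\Big)\Pr_{\mathsf W(d,N)}[\text{accept}].$$

*Proof sketch.* Under $\mathsf F(d,N)$, the outcome of one query is a mixture. In a component of weight $\bar\chi_{d-1}/\bar\chi_N$, the answer has exactly its Wishart law, and the unexplored Schur complement is an independent draw from $\mathsf F(d-1,N-1)$. Induction finishes the argument. See Appendix A. ∎

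Each query costs a factor of about $\sqrt{d/N}$. A Wishart matrix has condition number about $\kappa$ when $\sqrt{d/N}=\rho$, which explains the base in our bounds.

**Corollary 3.2.** Let $K\ge1$ and $d_0=100K^2$. There is a law $\mathcal B$ on singular $d_0\times d_0$ matrices $0\preceq A\preceq10\kappa I$ with the following property. If a $K$-query test accepts each $A$ satisfying $I\preceq A\preceq\kappa I$ with probability at least $5/6$, then it accepts $A\sim\mathcal B$ with probability at least $\rho^K/2$.

### 3.2 From a Flat Direction to Noise

*Proof sketch of Theorem 2.3(ii).* On well-conditioned data, the unlearner usually stops early and stays within about $\sigma+\Delta_{\rm RS}$ of $w_S$. By Corollary 3.2, it does the same with probability about $\rho^k$ on a retain set whose curvature along some direction $u$ is of order $\lambda$.

Fix that retain set and vary the request. The coordinate $\langle u,w_S\rangle$ then ranges over an interval of length about $\Delta_{\rm GS}$. If $\rho^k\gg\delta$, the single law $P_{R,\emptyset}$ must give mass about $\rho^k$ to a typical subinterval of length $\sigma+\Delta_{\rm RS}$. Its total mass is one, so
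$$\sigma+\Delta_{\rm RS}\gtrsim\rho^k\Delta_{\rm GS}.$$
This constraint disappears abruptly when $\rho^k$ reaches $\lambda/\mu$. Appendix B gives the full proof, including the terms in $D$ and $\delta$. ∎

## 4 Matching Unlearning Algorithms

### 4.1 Two Baselines

*Chebyshev descent* takes $k-1$ gradient steps of sizes $1/\nu_j$, where $\nu_1,\dots,\nu_{k-1}$ are the Chebyshev nodes of $[\mu,\beta]$. On a quadratic with Hessian $H$, it multiplies the error and the gradient by $q(H)$, where $q(h)=\prod_j(1-h/\nu_j)$. The classical Chebyshev bound and the inequalities $\nu_j\ge\mu$ give
$$|q|\le\tau\ \text{ on }[\mu,\beta],\qquad q\ge\tfrac12\ \text{ on }[0,\mu/(2k)].\tag{2}$$

*Proof of Theorem 2.4(a) and the bound on $\sigma^\circ$.* Chebyshev descent on $F_R$ from the origin depends only on $R$, so it is certified. It attains noise $\tau D$.

For $\lambda>0$, we may instead start from $w_S+c\Delta_{\rm GS}\xi$ with $\xi\sim\mathcal N(0,I)$, as in [4]. The starting point is certified by Fact 1, and the descent is post-processing that depends only on $R$. The noise is at most $\tau(\Delta_{\rm RS}+c\Delta_{\rm GS})\le2c\tau\Delta_{\rm GS}$. When $R$ is promised to be well conditioned, the same argument works with $\Delta_{\rm RS}$ in place of $\Delta_{\rm GS}$. ∎

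### 4.2 Perturb, Descend and Test

Descent removes initial noise along curved directions and preserves it along flat ones. A small final gradient shows that the flat directions need little protection. The next algorithm uses both facts.

Set $T=4\tau G$ and $\sigma_1=2ck(T+s)/\mu$, where
$$(\sigma_0,s)=(0,\ 2T/\delta)\ \text{ for part (b)},\qquad(\sigma_0,s)=(2cT/\lambda,\ 0)\ \text{ for part (c)}.$$

**Algorithm 1.**

1. Draw independent $\xi,\xi',\zeta\sim\mathcal N(0,I)$.
2. Run Chebyshev descent on $F_R(w)-s\langle\xi',w\rangle$ from $w_S+\sigma_0\xi$. Call the result $\bar w$.
3. Compute $r=\nabla F_R(\bar w)-s\xi'$.
4. With probability $\exp(-\|r\|^2/(2T^2))$, *accept* and output $\bar w+\sigma_1\zeta$.
5. Otherwise, recover $H_R$ and $w_R$ with $d+1$ calls. Output a draw from $\mathcal N(w_R,\Sigma_R)$, with $\Sigma_R$ as in (7).

*Proof sketch of Theorem 2.4(b, c).* Because the acceptance rule has Gaussian form, the accepted output is exactly Gaussian, with a covariance that does not depend on the request. If its mean is too far from $w_R$ for Fact 1 to apply, then acceptance has probability at most $\delta$. On well-conditioned data, acceptance has probability at least $15/16$. See Appendix C. ∎

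### 4.3 General Smooth Convex Losses

The passive mechanism of [3] has noise of order $\Delta_{\rm RS}$, up to the Gaussian multiplier, and takes no gradient steps. We now ask what that noise level costs once calibration is counted. Put
$$M=\min\{\mu/\lambda,\ D/\Delta_{\rm RS},\ 1/\delta\},$$
and assume $M\ge2$. In this subsection, losses are differentiable and $\lambda$-strongly convex, and $F_R$ has a unique minimiser. Well conditioned means that $F_R$ is $\mu$-strongly convex and $\beta$-smooth. On other data, the unlearner may fall back on exact retraining. The parameters $\varepsilon,\delta,c$ are as in Theorem 2.4.

**Proposition 4.1.** A certified unlearner attains noise $\Delta_{\rm RS}$ with $O(\sqrt\kappa\log(\kappa cdM))$ calls. Conversely, fix $\kappa$ and let $M\to\infty$ with $d\ge100(1+\log_{1/\rho}M)^2$. Then $(1-o(1))\log_{1/\rho}M$ calls are necessary.

The proof is in Appendix D. For large $\kappa$, we have $\log_{1/\rho}M\approx\frac12\sqrt\kappa\ln M$.

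## 5 Discussion and Conclusion

The analysis of Descent-to-Delete in [3] gains twice from the retain set: the contraction is faster, and the initial sensitivity is smaller. Our results separate these gains. Faster contraction needs no verification of the curvature. The smaller sensitivity is unavailable below a critical budget. For $\lambda=0$ and $\delta\le\Delta_{\rm RS}/D$, inequality (1) shows that retraining from scratch is optimal, up to polynomial factors, at every budget that Theorem 2.3 covers.

These conclusions concern gradient access in dimension $\Omega(k^2)$. Some condition on the dimension is necessary, since $d+1$ calls determine a quadratic. The experiments in [3], which have $d\le50$, lie outside our regime. We also do not give the unlearner free statistics from training. A stored curvature estimate can be shared among many requests, and our bound does not preclude that.

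Two questions remain. Our upper and lower thresholds differ by a factor that includes $\sqrt d$, and we do not know the true dependence on $d$. Also, while the lower bound applies to every class of losses containing ridge regression, we prove the sudden drop only for quadratics.

## References

[1] C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.

[2] A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. NeurIPS, 2021.

[3] C. Heinzler, K. Malihi, A. Sanyal. Less noise, same certificate: Retain sensitivity for unlearning. arXiv:2603.03172, 2026.

[4] M. Van Waerebeke, M. Lorenzi, G. Neglia, K. Scaman. When to forget? Complexity trade-offs in machine unlearning. arXiv:2502.17323, 2025.

[5] N. Doikov, A. Koloskova. On optimization complexity of second-order certified unlearning. arXiv:2607.20192, 2026.

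[6] M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.

[7] Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, A. Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048, 2025.

[8] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.

[9] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[10] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. Journal of the ACM, 2024.

[11] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. COLT, 2026.

[12] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[13] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

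[14] S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-Delete: Gradient-based methods for machine unlearning. ALT, 2021.

[15] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.

[16] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. I, 2001.

[17] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

## A Appendix: Hiding a Flat Direction

*Proof of Lemma 3.1.* We use induction on $k$, the case $k=0$ being trivial. Condition on the coins of the test. Both laws are orthogonally invariant, so we may assume that the first query is $e_1$. Write the matrix as
$$\begin{pmatrix}r^2&rz^\top\\ rz&zz^\top+W'\end{pmatrix},\qquad r>0.$$
The first answer determines $(r,z)$, and each later query can be answered with one query to $W'$. For the Gram matrix of a first row $x^\top$ and remaining rows $Y$, we have
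$$r=\|x\|,\qquad z=Y\hat x,\qquad W'=Y(I-\hat x\hat x^\top)Y^\top,\qquad\text{where }\hat x=x/r.$$
Under $\mathsf W(d,N)$, the triple $(r,z,W')$ therefore has law $\chi_N\otimes\mathcal N(0,I_{d-1})\otimes\mathsf W(d-1,N-1)$. We claim that under $\mathsf F(d,N)$,
$$\operatorname{Law}(r,z,W')\ \ge\ \frac{\bar\chi_{d-1}}{\bar\chi_N}\cdot\chi_N\otimes\mathcal N(0,I_{d-1})\otimes\mathsf F(d-1,N-1)\tag{3}$$
as measures. The lemma follows from (3) by applying the induction hypothesis for each fixed $(r,z)$.

To prove (3), write $u=(s,v)/\sqrt{1+s^2}$, where $v$ is a uniform unit vector in $\mathbb R^{d-1}$. The scalar $s$ is independent of $v$ and is the ratio of a standard Gaussian to an independent $\chi_{d-1}$ variable. Its density is
$$\frac{\bar\chi_{d-1}}{\sqrt{2\pi}}(1+s^2)^{-d/2}.$$

The hyperplane $u^\perp$ is the orthogonal sum of the line through $(1,-sv)$ and the space $\{0\}\times v^\perp$. Given $u$, the first row of $\Pi_uX$ is thus $x\sim\mathcal N(0,I_{N+1}/(1+s^2))$. The remaining rows are $Y=-svx^\top+\Pi_vX'$, with $X'$ an independent standard Gaussian matrix. Splitting $X'$ along $\hat x$ and its orthogonal complement gives
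$$z=yv+\Pi_v\zeta,\qquad W'=\Pi_vX''X''^\top\Pi_v,\qquad y:=-sr.$$
Here $\zeta\in\mathbb R^{d-1}$ and $X''\in\mathbb R^{(d-1)\times N}$ are standard Gaussian, and $(r,y)$, $v$, $\zeta$, $X''$ are independent.

Let $f_p$ be the $\chi_p$ density, so that $f_{N+1}(r)=rf_N(r)/\bar\chi_N$. Given $s$, the density of $r$ is $(1+s^2)^{(N+1)/2}e^{-s^2r^2/2}f_{N+1}(r)$. Changing variables from $s$ to $y$ contributes a factor $1/r$. Hence $(r,y)$ has density
$$\frac{\bar\chi_{d-1}}{\bar\chi_N}\,f_N(r)\,\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,\Big(1+\frac{y^2}{r^2}\Big)^{(N+1-d)/2}.$$

The last factor is at least one. So the law of $(r,y)$ has a component of weight $\bar\chi_{d-1}/\bar\chi_N$ in which $r\sim\chi_N$ and $y\sim\mathcal N(0,1)$ are independent. In that component, $z=yv+\Pi_v\zeta$ is standard Gaussian conditionally on $(r,v,X'')$. Moreover, $W'\sim\mathsf F(d-1,N-1)$ independently of $r$. This proves (3). ∎

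*Proof of Corollary 3.2.* We use the following bound [16, Theorem II.13]. For a standard Gaussian $d\times N$ matrix with $N\ge d$, each of the events
$$s_{\max}>\sqrt N+\sqrt d+t,\qquad s_{\min}<\sqrt N-\sqrt d-t$$
has probability at most $e^{-t^2/2}$.

Take $N=\lceil(\sqrt{d_0}+3)^2/\rho^2\rceil$, and divide the matrices of both ensembles by $N(1-\rho)^2$. Note that $(1+\rho)/(1-\rho)=\sqrt\kappa$. Taking $t=3$, the scaled Wishart matrix has spectrum in $[1,\kappa]$ with probability at least $0.97$.

Jensen's inequality gives $\bar\chi_p\le\sqrt p$, and $\bar\chi_p^2\ge\bar\chi_{p-1}\bar\chi_p=p-1$. Since $N\le(\sqrt{d_0}+4)^2/\rho^2$, the product in Lemma 3.1 is at least
$$\Big(\frac{d_0-K-1}N\Big)^{K/2}\ge\rho^K\Big(1-\frac{K(K+1)}{d_0}\Big)e^{-4K/\sqrt{d_0}}\ge0.65\rho^K.$$
The test therefore accepts the scaled $\mathsf F(d_0,N)$ matrix with probability at least $\frac56\cdot0.97\cdot0.65\rho^K\ge0.52\rho^K$.

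Taking $t=\sqrt N$, this matrix has norm at most $10/(1-\rho)^2\le10\kappa$, except with probability
$$e^{-N/2}\le e^{-50K^2/\rho^2}\le0.01\rho^K.$$
Let $\mathcal B$ be its law conditioned on that norm bound. ∎

## B Appendix: Lower Bound

*Proof of Theorem 2.3.* Consider an unlearner that attains noise $\sigma$ with $k$ calls. Put
$$d_0=100K^2,\qquad\alpha=4\sqrt{d_0}\,\sigma,\qquad t=\alpha+\Delta_{\rm RS}.$$
We work in $\mathbb R^{d_0}$. To embed in $\mathbb R^d$, extend Hessians by $\mu I$ and vectors by zeros, and ignore the other coordinates of the output.

**Step 1: datasets.** Let $H\succ0$ with $H\succeq2\lambda I$, and let $w^*$ be any vector. Choose features with $\frac1n\sum_i x_ix_i^\top=H-\lambda I$, and labels
$$y_i=\langle x_i,(H-\lambda I)^{-1}Hw^*\rangle.$$
This gives a retain set $R(H,w^*)$ with $\nabla F_R(v)=H(v-w^*)$.

Given $w$ and $\|g\|\le G$, put $\psi=-\frac nmg-\lambda w$. Let $x$ have norm $\sqrt\beta$ and point along $\psi$, in any direction if $\psi=0$. Let $y=\langle x,w\rangle-\|\psi\|/\sqrt\beta$, and let $U(w,g)$ consist of $m$ copies of $(x,y)$. Each copy has gradient $-\frac nmg$ at $w$, of norm at most $L$.

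If $w=w^*+H^{-1}g$, the minimiser on $R(H,w^*)\cup U(w,g)$ is $w$. The unlearner's input then depends only on $(w,g)$, and its oracle is $v\mapsto g+H(v-w)$.

**Step 2: a test.** Fix $\|w\|\le D/2$ and $\|g\|\le G$. For any matrix $H$, simulate the unlearner with this input and oracle. Accept if it stops within $k$ calls and
$$\|\hat w-w\|\le t,\qquad\|g+H(\hat w-w)\|\le\beta\alpha.\tag{4}$$
This is a $K$-query test. Denote its acceptance probability by $\phi(H,w,g)$, and set $\phi=0$ for $\|w\|>D/2$.

Suppose $\mu I\preceq H\preceq\beta I$. Then $w^*=w-H^{-1}g$ is within $\Delta_{\rm RS}\le D/2$ of $w$, so the pair is admissible. By Markov's inequality, $\|\hat w-w^*\|\le\alpha$ with probability at least $15/16$, and this implies (4). Hence $\phi\ge0.9-1/16\ge5/6$.

For $0\le\eta<\mu$, put $H_A=\eta I+(\mu-\eta)A$. This maps spectra in $[1,\kappa]$ into $[\mu,\beta]$. Corollary 3.2 gives
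$$\mathbb E_{A\sim\mathcal B}\,\phi(H_A,w,g)\ge\rho^K/2.\tag{5}$$
For a unit vector $u\in\ker A$, we have $H_Au=\eta u$. So (4) implies
$$|\langle u,\hat w-w\rangle|\le t,\qquad|\langle u,g\rangle|\le b:=\beta\alpha+\eta t.$$

From now on, $g$ is uniform in the ball of radius $G$. The density of $\langle u,g\rangle$ is at most $\bar\chi_{d_0+1}/(\sqrt{2\pi}\,G)\le\sqrt{d_0}/(2G)$. An interval of half-length $\ell$ thus has probability at most $\sqrt{d_0}\,\ell/G$.

**Step 3: part (i).** Take $\eta=0$ and average (5) over $g$. This gives
$$\rho^K/2\le\sqrt{d_0}\,\beta\alpha/G=4d_0\kappa\sigma/\Delta_{\rm RS},$$
which is (i). No certificate was used. In particular, $\sigma>0$.

**Step 4: fixing one retain set.** Now assume that the unlearner is certified on all admissible pairs. Take
$$\eta=2\lambda+\frac{4d_0\min\{G,\beta\alpha\}}D.$$
We will show that
$$\frac{\rho^K}{2e}\le e^\varepsilon\frac{\sqrt{d_0}\,\eta t}G+\delta\min\Big\{1,\frac{\sqrt{d_0}\,b}G\Big\}.\tag{6}$$
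If $\eta\ge\mu$, then $\eta t\ge G$ and (6) is immediate. So assume $\eta<\mu$.

Whenever $\phi(H_A,w,g)>0$, we have $\|H_A^{-1}g\|\le D/(2d_0)$. Indeed, if $G\le\beta\alpha$, then $\|H_A^{-1}g\|\le G/\eta\le D/(4d_0)$. Otherwise $\alpha<\Delta_{\rm RS}$, and (4) gives
$$\|H_A^{-1}g\|\le\frac{\beta\alpha}\eta+t\le\frac D{4d_0}+2\Delta_{\rm RS}\le\frac D{2d_0}.$$

Integrate (5) over $\|w\|\le D/2$, average over $g$, and substitute $w=w^*+H_A^{-1}g$. The integrand vanishes unless $\|w^*\|\le(1+1/d_0)D/2$. This ball has less than $e$ times the volume of the original one. Hence there are a fixed $H=H_A$ and a fixed $w^*$, with $\|w^*\|\le D$, such that
$$\mathbb E_g\,\phi(H,w^*+H^{-1}g,g)\ge\frac{\rho^K}{2e}.$$
Fix $R=R(H,w^*)$, its reference law $Q=P_{R,\emptyset}$, and a unit vector $u\in\ker A$.

**Step 5: applying the certificate.** Write $\gamma=\langle u,g\rangle$ and $w=w^*+H^{-1}g$. If $\phi(H,w,g)>0$, then $(R,U(w,g))$ is admissible and $|\gamma|\le b$. Acceptance also forces the output into the slab
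$$E_\gamma=\{v:\ |\langle u,v-w^*\rangle-\gamma/\eta|\le t\}.$$
The certificate therefore gives, for every $g$,
$$\phi(H,w,g)\le e^\varepsilon Q(E_\gamma)+\delta\,\mathbf 1\{|\gamma|\le b\}.$$
A fixed point $v$ lies in $E_\gamma$ only when $\gamma$ lies in an interval of half-length $\eta t$. By Fubini's theorem, $\mathbb E_g\,Q(E_\gamma)\le\sqrt{d_0}\,\eta t/G$. Averaging over $g$ proves (6).

Finally, $\min\{G,\beta\alpha\}\,t/G\le\alpha+\kappa\alpha\le2\kappa\alpha$. It follows that
$$\frac{\eta t}G\le\frac{2\lambda}\mu+\frac{2\alpha}{\Delta_{\rm GS}}+\frac{8d_0\kappa\alpha}D.$$
By the definition of $b$,
$$\min\Big\{1,\frac{\sqrt{d_0}\,b}G\Big\}\le\frac{\sqrt{d_0}\,\eta t}G+4d_0\kappa\min\Big\{1,\frac\sigma{\Delta_{\rm RS}}\Big\}.$$
Substituting both bounds into (6) gives (1) for every attained $\sigma$. The right side of (1) is continuous in $\sigma$, so it also holds at the infimum. ∎

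**Remark B.1 (Bounded data).** All retain sets in the proof satisfy $H\preceq10\beta I$. By the Schur–Horn theorem, their features can be chosen with equal norms, so that $\|x_i\|^2\le10d\beta$ and $|y_i|\le2D\|x_i\|$. If $L\ge31d\beta D$, every loss in the construction is $2L$-Lipschitz on the ball of radius $D$. This condition is compatible with the hypotheses of Theorem 2.3 when $n/m$ is large.

## C Appendix: Perturb, Descend and Test

*Proof of Theorem 2.4(b, c).* Work in an eigenbasis of $H=H_R$, with eigenvalues $h_i$. Define
$$q_i=q(h_i),\qquad a_i=q_i^2(\sigma_0^2h_i^2+s^2),\qquad v_i=a_i+T^2,\qquad b_i=T^2+q_is^2.$$

**The accepted law.** The residual is $r=q(H)(g+\sigma_0H\xi-s\xi')$. Its coordinates are independent, with laws $\mathcal N(q_ig_i,a_i)$. The acceptance probability is therefore
$$p=\prod_i\frac T{\sqrt{v_i}}\exp\Big(-\frac{q_i^2g_i^2}{2v_i}\Big).$$

Let $\xi''$ be a further independent standard Gaussian. Conditioning on acceptance has the same effect on $(\xi,\xi')$ as conditioning on $r+T\xi''=0$, since both reweight by $\exp(-\|r\|^2/(2T^2))$. Under the latter condition,
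$$H(\bar w-w_R)=r+s\xi'=s\xi'-T\xi''.$$
Before conditioning, $r_i+T\xi_i''$ has mean $q_ig_i$ and variance $v_i$, and its covariance with $s\xi_i'-T\xi_i''$ is $-b_i$. After conditioning, the coordinates of $H(\bar w-w_R)$ are thus independent Gaussians with means $b_iq_ig_i/v_i$ and variances
$$\omega_i=s^2+T^2-b_i^2/v_i\ge0.$$
So the accepted output has law $P=\mathcal N(w_R+\Delta,\Sigma_R)$, where
$$\Delta_i=\frac{b_iq_ig_i}{v_ih_i},\qquad\Sigma_R=\operatorname{diag}\Big(\frac{\omega_i}{h_i^2}+\sigma_1^2\Big).\tag{7}$$
The covariance does not depend on $U$. With $Q=\mathcal N(w_R,\Sigma_R)$, the output law is $pP+(1-p)Q$. For the empty request we have $g=0$, and the output law is exactly $Q$.

**The certificate.** If $p\le\delta$, the output is within total variation distance $\delta$ of $Q$. Suppose $p>\delta$. Then $\sum_iq_i^2g_i^2/v_i\le2\ln(1/\delta)$, and
$$\|\Sigma_R^{-1/2}\Delta\|^2=\sum_i\frac{q_i^2g_i^2}{v_i}\,\theta_i,\qquad\theta_i=\frac{b_i^2}{v_i(\omega_i+h_i^2\sigma_1^2)}.$$
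We check that $\theta_i\le1/c^2$ for every $i$.

- Suppose $h_i\ge\mu/(2k)$. Then $h_i\sigma_1\ge c(T+s)$, while $b_i^2/v_i\le s^2+T^2$.
- Suppose $h_i<\mu/(2k)$ in part (c). Here $s=0$, so $b_i=T^2$ and $v_i\omega_i=T^2a_i$. By (2) and $h_i\ge\lambda$, we get $\theta_i\le T^2/a_i\le4T^2/(\sigma_0\lambda)^2=1/c^2$.
- Suppose $h_i<\mu/(2k)$ in part (b). Then (2) gives $p\le T/\sqrt{v_i}\le2T/s=\delta$, so this case does not occur.

Hence $\|\Sigma_R^{-1/2}\Delta\|\le\sqrt{2\ln(1/\delta)}/c$, and Fact 1 applies to $P$ and $Q$. Mixing $P$ with $Q$ preserves both inequalities of the certificate.

**Cost and noise.** Let $R$ be well conditioned. By (2) and the hypothesis on $\tau$,
$$1-p\le\frac{\mathbb E\|r\|^2}{2T^2}\le\frac{\tau^2(G^2+d\beta^2\sigma_0^2+ds^2)}{2T^2}\le\frac1{32}+\frac1{32}.$$
An accepted run makes $k$ calls.

The eigenvalues of $\Sigma_R$ are at most $(s^2+T^2)/\mu^2+\sigma_1^2\le2\sigma_1^2$. Since $|b_i|/v_i\le(s+T)/T$, we also have
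$$\|\Delta\|\le\frac{\tau G(s+T)}{T\mu}\le\sigma_1.$$
The noise is therefore at most $2\sigma_1$. This equals $16ck\tau\Delta_{\rm RS}$ in part (c), and is at most $48ck\tau\Delta_{\rm RS}/\delta$ in part (b). ∎

**Remark C.1 (Expected cost).** Replace $\delta$ by $\delta/J$ in the parameters and hypotheses, and repeat Steps 1–4 up to $J=\lceil\log_2(d+1)\rceil$ times before using Step 5. The output is again a mixture of $P$ and $Q$, with weight at most $Jp$ on $P$, so the same proof applies. On well-conditioned data, the expected number of calls is then at most $\frac{16}{15}k+1$.

## D Appendix: General Smooth Convex Losses

*Proof of Proposition 4.1.* For the lower bound, we may assume $k\le\log_{1/\rho}M$. The hypotheses of Theorem 2.3 then hold for large $M$. With $\sigma=\Delta_{\rm RS}$, inequality (1) gives $\rho^K\le4C\kappa K^4/M$, and the claim follows.

For the upper bound, we use accelerated gradient descent [17]. On a $\mu$-strongly convex and $\beta$-smooth function, $j$ steps multiply the squared distance to the minimiser by at most $(1+\kappa)e^{-j/\sqrt\kappa}$. Using this method in the two baselines of Section 4.1 handles the cases $M=D/\Delta_{\rm RS}$ and $M=\mu/\lambda$.

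For $M=1/\delta$, put
$$a=\frac{\Delta_{\rm RS}}{2c},\qquad\theta=\frac\delta{3\sqrt d},\qquad s=\frac{\mu\theta a}4.$$
Run the method on $F_R$ from $w_S$ to obtain $\bar w$. Draw a uniform unit vector $v$, and run the method on $F_R\mp s\langle v,\cdot\rangle$ from $\bar w$ to obtain $w_\pm$. Each run takes a fixed number $O(\sqrt\kappa\log(\kappa c/\theta))$ of steps. Accept if, for both signs,
$$\|w_\pm-\bar w\|\le\theta a,\qquad\|\nabla F_R(w_\pm)\mp sv\|\le\theta s.$$
On acceptance, output a draw from $\mathcal N(\bar w,c^2a^2I)$. Otherwise retrain and output a draw from $Q=\mathcal N(w_R,c^2a^2I)$.

Suppose $R$ is well conditioned. The minimisers $w_\pm^*$ of the perturbed objectives lie within $s/\mu=\theta a/4$ of $w_R$. The number of steps can be chosen so that $\|\bar w-w_R\|\le\theta a/4$ and $\|w_\pm-w_\pm^*\|\le\theta s/\beta$. The test then always accepts, and the noise is at most $a+ca\le\Delta_{\rm RS}$.

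Now let $R$ be arbitrary. The empty request has $\bar w=w_R$ and output law $Q$. For any other request, put $e=\bar w-w_R$, which does not depend on $v$. If $\|e\|\le a$, Fact 1 gives the certificate. If $\|e\|>a$, convexity shows that on acceptance
$$0\le\langle\nabla F_R(w_\pm),w_\pm-w_R\rangle\le\pm s\langle v,e\rangle+\theta s\|e\|+2s\theta a.$$
Thus $|\langle v,e\rangle|\le3\theta\|e\|$. This event has probability at most $3\theta\sqrt d=\delta$, so the output is within total variation distance $\delta$ of $Q$. ∎
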